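\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\gap}{\operatorname{gap}}

\title{Abstention in Participatory Funding Coordination:\\ Axioms, Bounds and Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In participatory funding coordination, agents pool their own money to fund indivisible projects, and an agent's utility is the total cost of the funded projects she approves. We ask how small a deterministic mechanism can make the gain from staying away. Suppose that money is spent only on projects its owner approves (implementability) and that no further project could be funded in this way (maximality). We prove that every such mechanism, on some instance with $m$ projects, lets an agent multiply her utility by $\Omega(m/\log^6 m)$ by abstaining. A polynomial-time greedy rule has both properties and limits the factor to $m-1$, so the bound is tight up to a polylogarithmic factor. If a mechanism instead charges each agent at most her utility and is Pareto optimal subject to that constraint, the factor is unbounded already with four projects. Of the nine welfarist rules proposed for the model, only the implementable utilitarian rule has a factor bounded in terms of the numbers of agents and projects, and its factor is exactly the number of agents.
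\end{abstract}

\section{Introduction}

A donor is deciding whether to join a platform that coordinates charitable giving. She cares about a clinic, which is expensive, and a well, which is cheap. Without her, the other donors would build the clinic. Her pledge brings the well within reach, so the platform moves another donor's money to the well and the clinic misses its target. All of her money has gone to a cause she approves. She would nevertheless have done far better by staying away.

The designer of the platform will want to rule out this \emph{no-show paradox}. When projects can absorb any amount of money, this is possible with a rule that is also efficient and respects every donor's approvals \citep{BBG22}. When projects have funding targets, we are in the \emph{Participatory Funding Coordination (PFC)} model of \citet{AG21}. Their participation axioms protect an agent's own payment and what she could buy alone. They do not compare the outcome with what the mechanism would have funded in her absence. We ask whether a mechanism can protect agents against that comparison and, if not, how close it can come.

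\paragraph{Contributions.}
The \emph{abstention ratio} of a mechanism is the largest factor by which an agent can raise her utility by abstaining. We consider deterministic mechanisms with $n$ agents and $m$ projects, and assume neither anonymity nor neutrality.

Our main result concerns mechanisms that are \emph{implementable} (agents pay only for projects they approve) and \emph{maximal} (no larger set of projects is implementable). Every such mechanism has abstention ratio $\Omega(m/\log^6m)$ (Proposition~\ref{prop:main}). The instances that show this have unequal budgets and costs and quasi-polynomially many agents. Funding projects greedily in order of decreasing cost gives ratio at most $m-1$ (Proposition~\ref{prop:greedy}). The best ratio in this class is therefore $m^{1-o(1)}$. Seven projects suffice to rule out ratio $1$ (Proposition~\ref{prop:seven}).

We also separate implementability from the weaker constraint of \emph{minimal return} (nobody pays more than her utility). Maximising utilitarian welfare subject to implementability has ratio exactly $n$ (Proposition~\ref{prop:util}). In contrast, no mechanism that satisfies minimal return and is Pareto optimal subject to it has a finite ratio, even with four projects and ten agents (Proposition~\ref{prop:mr}).

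\section{Related Work}

\citet{AG21} introduced PFC together with nine welfarist rules, and showed that none of these rules is strategyproof. They did not study abstention. \citet{AGP22} consider a quasi-linear variant. Their \emph{weak participation} axiom corresponds to minimal return and does not refer to the outcome without the agent. \citet{CLM22} ask that donations made on top of a public budget harm no voter. In PFC there is no public budget, and an agent who abstains withdraws her ballot together with her money.

The closest positive result is due to \citet{BBG22}. For divisible projects without targets, they prove that the contribution-weighted Nash rule is Pareto optimal and implementable, and that an agent's utility rises by at least the amount she contributes. Our results show that with targets, even the requirement that her utility does not fall cannot be approximated within a constant by an implementable and maximal mechanism.

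In voting, \citet{Mou88} proved that every Condorcet-consistent rule suffers from the no-show paradox when there are enough alternatives and voters. We take from that literature the method of following the outcome along a chain of electorates. The closest quantitative result we know of is by \citet{BDLM24}. They show that under a broad class of sequential rules for electing $k\ge3$ candidates, abstaining can raise a voter's number of approved winners from $1$ to $k-1$. They also show that scoring rules avoid the paradox altogether. Our lower bounds make no assumption about how the outcome is computed.

The abstention ratio is modelled on the incentive ratio for misreports. \citet{ALV26} show that the Nash rule has incentive ratio $2$ in divisible approval-based budget division. We are not aware of earlier bounds on the gain from abstention in PFC.

\section{Participatory Funding Coordination}

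We use the model of \citet{AG21}. An instance $I=(N,C,A,b,w)$ has a set $N$ of $n$ agents and a set $C$ of $m$ projects. Project $c$ costs $w(c)>0$. Agent $i$ has a budget $b_i>0$ and approves the projects in $A_i\subseteq C$. Budgets, costs and similar quantities extend to sets by summation. An \emph{outcome} $(S,x)$ consists of a set $S\subseteq C$ and payments $0\le x_i\le b_i$ that sum to $w(S)$. The utility of agent $i$ is
\[u_i(S)=w(S\cap A_i).\]
A \emph{mechanism} $F$ selects one outcome for every instance, and $F(I)$ denotes the set it funds. Deleting agent $i$ from $I$ gives the instance $I_{-i}$. Since projects are public goods, an agent who abstains has utility $u_i(F(I_{-i}))$.

\begin{example}\label{ex:one}
In Table~\ref{tab:example}, let $L\ge3$ and $\varepsilon=(L+2)^{-3}$. Without Agent 3, the only way to give every remaining agent positive utility is to fund $\{c,f\}$. With her, $\{d,e,f\}$ is also affordable. It is much better for Agent 4, but it lowers the utility of Agent 3 from $L+2$ to $3$.
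\end{example}

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
 & Budget & $c\ (L+2)$ & $d\ (L)$ & $e\ (3)$ & $f\ (\varepsilon)$\\ \midrule
Agent 1 & $L$ & + & + & & \\
Agent 2 & $2$ & + & & + & \\
Agent 3 & $1$ & + & & + & \\
Agent 4 & $\varepsilon$ & & & + & +\\ \bottomrule
\end{tabular}
\caption{An instance in which Agent 3 may regret taking part. Costs are in parentheses and + marks an approval.}
\label{tab:example}
\end{table}

\section{Axiom Design}

We first recall the axioms of \citet{AG21} that we need for an outcome $(S,x)$. A mechanism satisfies one of them if all of its outcomes do.

\begin{itemize}
\item \textbf{Minimal Return (MR)}: $x_i\le u_i(S)$ for every agent $i$.
\item \textbf{Implementability (IMP)}: each payment $x_i$ can be divided among the projects in $S\cap A_i$ so that every project in $S$ receives exactly its cost.
\item \textbf{PO-MR} and \textbf{PO-IMP}: no MR outcome (respectively, no IMP outcome) is at least as good for every agent and better for some agent.
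\item \textbf{Exhaustiveness (EXH)}: no unfunded project can be bought with the unspent money of the agents who approve it.
\end{itemize}

We call a set of projects MR or IMP if some payments make it so. Every IMP set is MR, subsets of IMP sets are IMP, and whether a set is IMP can be tested in polynomial time \citep{AG21}.

EXH depends on how the bill is split. We use a version that depends only on the funded set.

\begin{itemize}
\item \textbf{Maximality (MAX)}: no IMP set properly contains $S$.
\end{itemize}

\begin{remark}
PO-MR implies PO-IMP. In turn, PO-IMP implies MAX, because every project in an IMP set is approved by someone. An IMP set $S$ satisfies MAX if and only if \emph{every} IMP outcome $(S,x)$ satisfies EXH. Indeed, a violation of EXH yields a larger IMP set, and IMP payments for a larger set, restricted to $S$, violate EXH.
\end{remark}

The next two notions apply to mechanisms.

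\begin{itemize}
\item \textbf{Abstention ratio}: on a class of instances, this is the least $\alpha\ge1$ such that
\[u_i(F(I_{-i}))\le\alpha\cdot u_i(F(I))\]
for every instance $I$ in the class with at least two agents and every agent $i$. It is infinite if there is no such $\alpha$.
\item \textbf{Participation}: the abstention ratio is $1$.
\end{itemize}

The definition gives an abstainer no credit for the money she keeps. Such credit would only make abstention more attractive.

\begin{remark}
Participation and IMP are compatible if efficiency is ignored. Let every agent name a best set of approved projects that she can afford alone, independently of the other agents, and fund the union of these sets.
\end{remark}

\section{Axioms: Compatibility and Lower Bounds}\label{sec:lower}

Our impossibility results share one construction. It splits the projects into two mutually exclusive camps and leaves each project a little short of its target.

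A \emph{two-camp system} consists of a partition $C=C_0\cup C_1$, a \emph{value} $v(c)>0$ and a \emph{deficit} $\delta(c)>0$ for each project, and a finite set $D$ of \emph{minor agents} with budgets and approval sets. Choose $\Gamma>b(D)$, and set $w(c)=\Lambda v(c)$ with $\Lambda$ so large that $w(c)>\delta(c)+m\Gamma$ for all $c$. We add the following \emph{major agents}.
\begin{itemize}
\item For each $c\in C_0$ and $c'\in C_1$, one agent has budget $\Gamma$ and approves $\{c,c'\}$.
\item For each $c\in C$, one agent approves only $c$. Her budget is such that the major agents who approve $c$ hold $w(c)-\delta(c)$ in total.
\end{itemize}
For $P\subseteq D$, the instance $I(P)$ contains all major agents and the agents in $P$, whom we call \emph{present}. Let $P[S]$ be the set of agents in $P$ who approve some project in $S$. Only ratios of utilities matter, so we measure utilities in values.

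\begin{proposition}\label{prop:camps}
In $I(P)$, a set $S$ is MR if and only if it lies in one camp and $\delta(S)\le b(P[S])$. It is IMP if and only if it lies in one camp and the agents in $P$ can pay $\delta(c)$ to every $c\in S$, each paying only for projects she approves.
\end{proposition}
\begin{proof}
Every agent's budget is below the cost of each project she approves. Hence $S$ is MR exactly when the agents who approve some project in $S$ hold at least $w(S)$. The major agents among them hold $w(S)-\delta(S)-\Gamma\,|S\cap C_0|\,|S\cap C_1|$. Since $b(D)<\Gamma$, the first statement follows. If $S$ lies in one camp, every major agent approves at most one project in $S$. The major agents can therefore pay $w(c)-\delta(c)$, and no more, to all $c\in S$ simultaneously. This gives the second statement.
\end{proof}

Fix an MR mechanism $F$ with abstention ratio at most $\alpha$, and write $S_P=F(I(P))$. Camp $\sigma$ \emph{wins at} $P$ if $\emptyset\ne S_P\subseteq C_\sigma$. Wherever camp $\sigma$ does not win, the funded set is a possibly empty subset of $C_{1-\sigma}$. So if camp $\sigma$ wins at $P$, the definition of the ratio gives two ways to move on.
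\begin{itemize}
\item \textbf{Entry.} Let $i\in D\setminus P$ and $P'=P\cup\{i\}$. If $S_{P'}\subseteq C_{1-\sigma}$ would imply $u_i(S_P)>\alpha u_i(S_{P'})$, then camp $\sigma$ wins at $P'$.
\item \textbf{Exit.} Let $i\in P$ and $P'=P\setminus\{i\}$. If $S_{P'}\subseteq C_{1-\sigma}$ would imply $u_i(S_{P'})>\alpha u_i(S_P)$, then camp $\sigma$ wins at $P'$.
\end{itemize}
In these cases we say that $i$ \emph{may enter} or \emph{may exit}.

\begin{proposition}\label{prop:mr}
No mechanism satisfying MR and PO-MR has a finite abstention ratio, even on instances with four projects and at most ten agents.
\end{proposition}
\begin{proof}
Suppose that the ratio is $\alpha<\infty$, and let $\lambda>\alpha$. Consider the system in Table~\ref{tab:mr}, which has seven major agents. Every project is approved by a major agent, so by PO-MR no MR set properly contains the funded set.

\begin{table}[h]
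\centering
\begin{tabular}{lccccc}
\toprule
 & Budget & $a$ & $e_1$ & $e_2$ & $z$\\ \midrule
Camp & & 1 & 1 & 1 & 0\\
Value & & $1$ & $\lambda^2$ & $\lambda^2$ & $\lambda$\\
Deficit & & 1 & 5 & 5 & 8\\ \midrule
Agent $p$ & 7 & + & & & +\\
Agent $q_1$ & 4 & & + & & +\\
Agent $q_2$ & 4 & & & + & +\\ \bottomrule
\end{tabular}
\caption{The two-camp system for Proposition~\ref{prop:mr}.}
\label{tab:mr}
\end{table}

At $\{p\}$, the nonempty MR sets are $\{a\}$, $\{a,e_1\}$ and $\{a,e_2\}$. After renaming, we can assume that $\{a,e_1\}$ is funded. Since $\lambda^2>\alpha\lambda$, agent $q_1$ may enter. At $\{p,q_1\}$ the whole of $C_1$ is MR, so it is funded, and $q_2$ may enter. Thus $p$ has utility at most $1$ at $\{p,q_1,q_2\}$.

At $\{q_1,q_2\}$, the only nonempty MR set is $\{z\}$. By abstaining, $p$ therefore obtains $\lambda>\alpha$, a contradiction.
\end{proof}

That proof relies on $p$ paying for projects she does not approve, which IMP forbids. The paradox persists when PO-MR is weakened to MAX, and so it also affects IMP mechanisms.

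\begin{proposition}\label{prop:seven}
No mechanism satisfies MR, MAX and participation, even on instances with seven projects.
\end{proposition}
\begin{proof}
Let $C_0$ contain four projects of value $5$ and deficit $15$. Let $C_1=\{e_1,e_2,e_3\}$, with value $6$ each and deficits $11$, $26$ and $26$. Two minor agents $p,p'$ have budget $14$ each and approve everything. Twelve further minor agents, the \emph{helpers}, have budget $5$ each and approve one project in each camp. Each project in $C_0$ has three helpers, and $e_1,e_2,e_3$ have two, five and five. Suppose that $\alpha=1$.

At $\{p\}$, the only nonempty MR set is $\{e_1\}$. It is IMP, so MAX requires it to be funded. At $\{p,p'\}$, an MR subset of $C_0$ has at most one project, since $28<30$. As $6>5$, agent $p'$ may enter.

Call $e_j$ \emph{complete} if all of its helpers are present. They then cover all but one unit of its deficit. Suppose that camp $1$ wins and some $e_j$ is incomplete. Agents $p$ and $p'$ hold $26+1+1$, so $e_j$ and all complete projects together form an IMP set. By MAX, some incomplete project is funded. One of its missing helpers may enter, again because $6>5$. Repeating this, we bring in all twelve helpers.

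The helpers alone cover all deficits in $C_0$. By MAX, a funded set inside $C_0$ must now equal $C_0$. This is worth $20$ to $p$ and $p'$, whereas $C_1$ is worth $18$. Hence $p'$ and then $p$ may exit. Camp $1$ still wins, but none of its nonempty subsets is MR, a contradiction.
\end{proof}

The gain in this example is small. Our main result shows that for IMP mechanisms it grows almost linearly with the number of projects.

\begin{proposition}\label{prop:main}
Every mechanism satisfying IMP and MAX has abstention ratio $\Omega(m/\log^6m)$ on instances with $m$ projects, and $\Omega(n^{1/26})$ on instances with at most $n$ agents. In particular, this holds for every mechanism satisfying IMP and PO-IMP.
\end{proposition}

The proof is in the appendix, and we outline the idea here. Take $k$ projects of value $v$ in one camp. Each has its own sponsors, and a common pool of agents approves them all. While the sponsors cover the deficits, MAX makes this camp worth at least $kv$ to each member of the pool. If the camp is winning, however, the $k$ projects can be shut down by removing sponsors, mostly at moments when their project is not funded. The sponsors who must leave a funded project hold only $O(\log k)$ times the money of the pool.

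To let those sponsors exit, we make them the pool of $k$ projects in the other camp, each of value about $\alpha v/k$. We then repeat with the camps exchanged. At each level the money that must move grows by a factor $O(\log k)$, while the values fall by a factor of about $k/\alpha$. If $\alpha$ is well below $k/\log^5k$, then after about $\log k/\log\log k$ levels the values are small enough to finish with helpers as in Proposition~\ref{prop:seven}.

\section{Aggregation Rules}

We now show that a simple rule nearly matches the lower bound in $m$.

\begin{itemize}
\item GREEDY: consider the projects in order of non-increasing cost, breaking ties independently of the agents. Select a project if the selected set remains IMP. At the end, charge any IMP payments.
\end{itemize}

\begin{proposition}\label{prop:greedy}
GREEDY runs in polynomial time and satisfies IMP and MAX. On instances with $m\ge2$ projects, its abstention ratio is at most $m-1$.
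\end{proposition}
\begin{proof}
The rule makes $m$ tests of implementability. It satisfies MAX because subsets of IMP sets are IMP.

Let $S$ and $T$ be the sets funded in $I_{-i}$ and $I$, and suppose that they differ. Let $c$ be the first project on which they differ, and let $U$ be the set selected before $c$ in both runs. Every IMP set of $I_{-i}$ is IMP in $I$. Hence $c\in T\setminus S$, and $U\cup\{c\}$ is IMP in $I$ but not in $I_{-i}$. It follows that $i$ approves a project in $U\cup\{c\}$.

If $\ell$ projects come after $c$, then $u_i(S)\le u_i(U)+\ell w(c)$. If $c\in A_i$, then $u_i(T)\ge u_i(U)+w(c)$ and $\ell\le m-1$. Otherwise $i$ approves a project in $U$, so $u_i(T)\ge u_i(U)\ge w(c)$ and $\ell\le m-2$. In both cases $u_i(S)\le(m-1)u_i(T)$.
\end{proof}

GREEDY does not satisfy PO-IMP, as a single agent with budget $4$ and approved projects of costs $3,2,2$ shows. We therefore turn to the rules of \citet{AG21}.

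The rules UTIL, EGAL and NASH maximise the sum of the utilities, their leximin order, and their product. A suffix -MR or -IMP restricts the maximisation to outcomes with that property. When the optimal product is zero, we take NASH to select a Pareto optimal outcome among those allowed. The next two propositions hold for any tie-breaking.

\begin{proposition}\label{prop:util}
On instances with $n\ge2$ agents, UTIL-IMP has abstention ratio exactly $n$.
\end{proposition}
\begin{proof}
Let $S$ and $T$ be the sets funded in $I_{-i}$ and $I$, and let $U=\sum_{j\ne i}u_j$. Agent $i$ pays nothing towards $T\setminus A_i$, so this set is IMP in $I_{-i}$. Also, $S$ is IMP in $I$. Optimality of $T$ and of $S$ gives
\[U(S)+u_i(S)\le U(T)+u_i(T)\le U(T\setminus A_i)+n\,u_i(T)\le U(S)+n\,u_i(T).\]

For the lower bound, let $0<\varepsilon<1/2$ and let projects $c,d,e$ cost $n-2\varepsilon$, $n-3\varepsilon$ and $1$. Agent 1 has budget $n-2\varepsilon$ and approves all three. Agent 2 approves $\{c,e\}$, and any further agents approve $\{e\}$. Agents $2,\dots,n$ have budget $(1-\varepsilon)/(n-1)$ each.

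The only affordable set with more than one project is $\{d,e\}$, which is IMP and uses all the money. Its welfare $2n-3\varepsilon$ exceeds the welfare $2n-4\varepsilon$ of $\{c\}$, so Agent 2 gets utility $1$. Without her, at most one project is affordable, and $c$ is the unique optimum. She then gets $n-2\varepsilon$.
\end{proof}

\begin{proposition}
Each of UTIL, EGAL, NASH, UTIL-MR, EGAL-MR, NASH-MR, EGAL-IMP and NASH-IMP has infinite abstention ratio on instances with at most four projects and at most ten agents.
\end{proposition}
\begin{proof}
For the six versions of EGAL and NASH, take Example~\ref{ex:one}. The set $\{d,e,f\}$ is IMP and gives everyone utility at least $3$. An affordable set containing $c$ contains neither $d$ nor $e$. Its least utility is thus at most $\varepsilon$, and its product of utilities is at most $1$. So $c$ is not funded and Agent 3 gets at most $3$. Without her, all six rules fund the IMP set $\{c,f\}$ and she gets $L+2$, where $L$ is arbitrarily large.

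UTIL-MR is covered by Proposition~\ref{prop:mr}. For UTIL, let $c$ and $d$ cost $1$ and $3$. Agent 1 has budget $1$ and approves both, and Agent 2 has budget $2$ and approves $c$. UTIL funds $\{d\}$ with Agent 2 and $\{c\}$ without her.
\end{proof}

Table~\ref{tab:summary} collects these results.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
 & MR & IMP & PO-IMP & MAX & Abstention ratio\\ \midrule
UTIL, EGAL, NASH & -- & -- & \checkmark & \checkmark & $\infty$\\
UTIL-MR, EGAL-MR, NASH-MR & \checkmark & -- & \checkmark & \checkmark & $\infty$\\
EGAL-IMP, NASH-IMP & \checkmark & \checkmark & \checkmark & \checkmark & $\infty$\\
UTIL-IMP & \checkmark & \checkmark & \checkmark & \checkmark & $n$\\
GREEDY & \checkmark & \checkmark & -- & \checkmark & $\le m-1$\\ \midrule
Every IMP and MAX mechanism & \checkmark & \checkmark & & \checkmark & $\Omega(m/\log^6m)$\\ \bottomrule
\end{tabular}
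\caption{Axioms and abstention ratios. The MR, IMP and PO-IMP entries for the nine welfarist rules are from \citet{AG21}.}
\label{tab:summary}
\end{table}

\section{Conclusions}

With funding targets, a deterministic mechanism that respects approvals and funds a maximal set of projects must sometimes penalise a donor for taking part. The smallest achievable worst-case penalty is linear in the number of projects, up to a polylogarithmic factor. The results also add to the case for IMP over MR. The experiments of \citet{AG21} suggest that IMP costs little additional welfare, and for utilitarian maximisation it reduces the abstention ratio from infinity to $n$.

Several questions remain open. Our proofs use MAX, and we do not know whether the impossibilities survive under the payment-dependent axiom EXH. We also do not know whether a mechanism satisfying IMP and PO-IMP can have a ratio polynomial in $m$ alone. Finally, our bounds in terms of the number of agents, $\Omega(n^{1/26})$ and $n$, are far apart.

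\appendix
\section{Remaining Proofs}

We derive Proposition~\ref{prop:main} from the following explicit bound.

\begin{proposition}\label{prop:explicit}
Let $k$ be even, let $R\ge3$ be odd, and let $h=\lceil\ln k\rceil+3$. Suppose that
\begin{equation}\label{eq:size}
k\ge200\,(2h)^{R-1},
\end{equation}
and put $\rho=k^{5/(R-1)}$. Then every mechanism satisfying IMP and MAX has abstention ratio at least $k/(2\rho)$ on instances with $2k(R+1)+3$ projects and $O(k^{R+2})$ agents.
\end{proposition}

\noindent\textbf{Proof of Proposition~\ref{prop:explicit}}

\medskip\noindent
Suppose that such a mechanism has ratio $\alpha<k/(2\rho)$. In particular, $2\alpha<k$. We build a two-camp system using the quantities
\[B=k^{R+2}-k,\qquad W=25k^{R+2}(2h)^{R-1},\qquad \beta_r=2(2kh)^{r-1},\qquad v_r=k\rho^{R-r},\]
where $1\le r\le R$. Note that $v_1=k^6$ and $v_R=k$. By \eqref{eq:size}, we have $kB/2\ge k^{R+3}/4\ge2W$.

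\paragraph{Projects.}
There are two \emph{anchors} $z_0\in C_0$ and $z_1\in C_1$, and there are \emph{blocks} of projects $G_0,\dots,G_{R+2}$. Indices of camps and anchors are read modulo $2$, and block $G_r$ lies in camp $r$. Table~\ref{tab:main} gives the sizes, values and deficits.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & Number of projects & Value of each & Deficit of each\\ \midrule
$z_1$ & $1$ & $1$ & $W$\\
$z_0$ & $1$ & $k$ & $kB/2$\\
$G_0$ & $k$ & $k^5$ & $k^{R+1}+k+1$\\
$G_r$, $1\le r\le R$ & $2k$ & $v_r$ & $\bigl(k^{R-r+1}(k+1)+kh+k+1\bigr)\beta_r$\\
$G_{R+1}=\{\pi\}$ & $1$ & $k^2$ & $kB/2$\\
$G_{R+2}$ & $k$ & $k^3$ & $B+1$\\ \bottomrule
\end{tabular}
\caption{The projects for Proposition~\ref{prop:explicit}.}
\label{tab:main}
\end{table}

\paragraph{Minor agents.}
\begin{itemize}
\item Agent $p$ has budget $W$ and approves $\{z_0,z_1\}$.
\item For each $e\in G_{R+2}$ there is an agent $q_e$ with budget $B$. Half of these agents approve $\{e,z_0\}$, and the other half approve $\{e,\pi\}$.
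\item The set $X_0$ consists of one agent with budget $2k$ who approves $G_0\cup\{z_0\}\cup G_1$.
\item For $1\le r\le R$, the set $X_r$ contains, for each $c\in G_r$, exactly $kh$ agents with budget $\beta_r$ who approve $\{c,z_r\}\cup G_{r+1}$.
\item The remaining agents form disjoint \emph{batches}, one for each node of a complete $k$-ary tree. The root has level $R$ and the leaves have level $0$, so there are $k^{R-r}$ batches of level $r$.
\begin{itemize}
\item A batch of level $r\ge1$ contains, for each $c\in G_r$, exactly $k(k+1)$ \emph{joiners} who approve $\{c,z_r\}$ and $k(k+1)$ \emph{leavers} who approve $\{c,z_{r+1}\}$. Each has budget $\beta_r$.
\item A batch of level $0$ contains, for each $c\in G_0$, one joiner who approves $\{c\}\cup G_{R+2}$ and one leaver who approves $\{c,z_1\}$. Each has budget $k$.
\end{itemize}
\end{itemize}
Including the major agents, there are $O(k^{R+2})$ agents.

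The set $X_0$ and the batches of level $0$ hold at most $3k^{R+2}$. For $r\ge1$, the set $X_r$ and the batches of level $r$ hold
\[\bigl(4hk^{r+1}+8(k+1)k^{R+1}\bigr)(2h)^{r-1}\le10k^{R+2}(2h)^{r-1},\]
since \eqref{eq:size} gives $k\ge\max(8,4h)$. Summing over $r$ shows that
\begin{equation}\label{eq:total}
\text{all sets $X_r$ and all batches together hold less than $W$.}
\end{equation}

\paragraph{Sponsors, pools and gaps.}
A minor agent $i$ is a \emph{sponsor} of $c\in C_\sigma$ if $A_i\cap C_\sigma$ is $\{c\}$ or $\{c,z_\sigma\}$. In particular, a sponsor of an anchor approves nothing else in its camp. For a block with more than one project, the \emph{pool} is the set of minor agents who approve the whole block. The pool of $G_{R+1}$ is empty. Thus:
\begin{itemize}
\item the pool of $G_0$ is $X_0$, which holds $2k$;
\item for $1\le r\le R$, the pool of $G_r$ is $X_{r-1}$, which holds $k\beta_r$;
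\item the pool of $G_{R+2}$ consists of all joiners of level $0$, who hold $k^{R+2}=B+k$.
\end{itemize}
A minor agent who approves anything in a camp has exactly one role there: she sponsors one project or belongs to one pool. Given $P\subseteq D$, let $\gap(c)$ be $\delta(c)$ minus the budgets of the present sponsors of $c$.

\begin{claim}\label{cl:knapsack}
If $S\subseteq C_\sigma$ is IMP in $I(P)$, then every block $G\subseteq C_\sigma$ satisfies
\[\sum_{c\in S\cap G}\max(\gap(c),0)\le b\bigl(P\cap\operatorname{pool}(G)\bigr).\]
If $\gap(z_\sigma)\le0$, the converse also holds. In that case, if $S_P\subseteq C_\sigma$, then $S_P$ contains every project of $C_\sigma$ whose gap is at most $0$.
\end{claim}
\begin{proof}
We apply Proposition~\ref{prop:camps}. The only minor agents who approve a project in $G$ are its sponsors and the pool of $G$, so the inequality is necessary. For the converse, let the sponsors pay as much of each deficit as they can, which covers the anchor, and let the pools pay the rest. The last statement follows from MAX.
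\end{proof}

\begin{claim}\label{cl:fill}
Suppose that camp $\sigma$ wins and $\gap(z_\sigma)\le0$. Let $G\subseteq C_\sigma$ be a block of $k$ projects whose present pool holds $L+k$, where $L>0$. Suppose that every gap in $G$ is $1$ or $L+1$, and that some gap is $L+1$. Then a project of $G$ with gap $L+1$ is funded.
\end{claim}
\begin{proof}
Otherwise the funded projects in $G$ have total gap at most $k-1$. By Claim~\ref{cl:knapsack}, a project with gap $L+1$ could be added, contrary to MAX.
\end{proof}

\paragraph{States of batches.}
A batch is \emph{fresh} if exactly its leavers are present, and \emph{spent} if exactly its joiners are present. The two states contribute equally to the projects of its block. So if all batches of level $r$ are fresh or spent, the gaps in $G_r$ are as follows. For $r=0$ they equal $k+1$. For $r\ge1$ they are at least $(k+1)\beta_r$, with equality when $X_r$ is present.

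Recursively, a batch is \emph{ready} if it is fresh and all of its children are done, and it is \emph{done} if it is spent and all of its children are ready. Passing between ready and done reverses the state of every batch in the subtree.

We say that $P$ is \emph{prepared} for a batch $t$ of level $r$ if:
\begin{enumerate}
\item[(a)] $P$ contains $p$, all agents $q_e$ and all of $X_r$, but no member of $X_s$ for $s<r$;
\item[(b)] $t$ is ready, and every batch of level at most $r$ is fresh or spent;
\item[(c)] if $r<R$, at least $k$ projects of $G_{r+1}$ have gap at most $0$.
\end{enumerate}
In that case, $P^t$ denotes the set obtained from $P$ by removing $X_r$ and making $t$ done.

\begin{claim}\label{cl:engine}
Let $P$ be prepared for a batch $t$ of level $r$. If camp $r$ wins at $P$, then camp $r$ wins at $P^t$.
\end{claim}
\begin{proof}
We use induction on $r$. Only members of $X_0,\dots,X_r$ and of batches in the subtree of $t$ will move. Because $p$ and the agents $q_e$ stay, the gaps of $z_0$, $z_1$ and $\pi$ are always at most $0$. In particular, the funded set is never empty, so exactly one camp wins. Condition (c) is preserved, since for $r<R$ no sponsor of a project in $G_{r+1}$ moves.

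While camp $r$ wins, Claim~\ref{cl:knapsack} justifies the following moves.
\begin{enumerate}
\item[(M1)] \emph{A member of $X_r$ may exit.} If $r=0$, her utility is at most $k^6+k\le2k^6$, and the other camp would give her at least $kv_1=k^7$. If $1\le r<R$, these two bounds are $v_r+k\le2v_r$ and $kv_{r+1}=kv_r/\rho$. If $r=R$, they are $2k$ and $k^2$. In each case the second exceeds $\alpha$ times the first.
\item[(M2)] \emph{A leaver of $t$ may exit if her project in $G_r$ is not funded. For $r\ge1$, a member of $X_{r-1}$ may exit if no project in $G_r$ is funded.} Such an agent has utility $0$ and approves the anchor of the other camp, which would be funded if that camp won.
\item[(M3)] \emph{For $r\ge1$, a joiner of $t$ may enter.} She approves the funded anchor $z_r$ and nothing in the other camp.
\end{enumerate}

\emph{Base case $r=0$.} All gaps in $G_0$ start at $k+1$, and the pool holds $2k$. The entry of a joiner of $t$ lowers the gap of her project to $1$. By Claim~\ref{cl:fill} with $L=k$, as long as some joiner of $t$ is absent, the project of some absent joiner is funded. Her utility is $k^5$, and camp $1$ can give her at most $k\cdot k^3$, so she may enter. Once all joiners of $t$ have entered, $X_0$ exits by (M1). Now $G_0$ has positive gaps and no present pool, so none of its projects is funded. The leavers of $t$ exit by (M2), and we reach $P^t$.

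\emph{Inductive step $r\ge1$.} Let $t_1,\dots,t_k$ be the children of $t$, which are all done at $P$. We perform $k$ rounds. Round $j$ makes $t_j$ ready, and every round has the following two properties.
\begin{enumerate}
\item[(i)] It begins and ends with camp $r$ winning, with $X_0,\dots,X_{r-1}$ absent, and with all gaps in $G_r$ equal to $(k+1)\beta_r$.
\item[(ii)] It moves at most $k+1$ joiners and $k+1$ leavers of $t$ for each project, and removes at most $k(h-1)$ members of $X_r$ in total.
\end{enumerate}
By (ii), the batch $t$ has enough joiners and leavers for all $k$ rounds. Round $j$ has four steps.

\smallskip
\emph{Step 1: cover $k$ projects.} A project of $G_r$ with at most $k$ present sponsors in $X_r$ has lost at least $k(h-1)$ of them. By (ii) for the earlier rounds, there are fewer than $k$ such projects. Since $|G_r|=2k$, we can choose $k$ projects that each still have at least $k+1$ sponsors in $X_r$. For each chosen project, $k+1$ joiners of $t$ enter by (M3), which lowers its gap to $0$. Call the resulting set $Q$. Camp $r$ wins at $Q$.

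\smallskip
\emph{Step 2: bring in the pool.} Obtain $Q'$ from $Q$ by adding $X_{r-1}$ and making $t_j$ ready. Then $Q'$ is prepared for $t_j$, with the chosen projects providing (c), and $(Q')^{t_j}=Q$. If camp $r-1$ won at $Q'$, the induction hypothesis would make it win at $Q$. Hence camp $r$ wins at $Q'$, and we continue from there.

\smallskip
\emph{Step 3: shut the projects down.} Call a chosen project \emph{open} while its gap is at most $k\beta_r$. As long as there is an open project, do the following.
\begin{itemize}
\item If some open project is not funded, one of its leavers in $t$ exits by (M2).
\item Otherwise, take an open project of smallest gap. One of its sponsors in $X_r$ exits by (M1).
\end{itemize}
Each exit raises the gap of one chosen project by $\beta_r$. Every chosen project therefore loses exactly $k+1$ sponsors, so the required agents are available, and its gap ends at $(k+1)\beta_r$.

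We count the exits of the second kind. Fix a chosen project $c$, and let $\ell$ be the number of open projects just before $c$ ceases to be open. Whenever a sponsor of $c$ in $X_r$ exits, at least $\ell$ projects are open, all of them are funded, and $c$ has the smallest gap among them. By Claim~\ref{cl:knapsack}, their gaps sum to at most $k\beta_r$, so $\gap(c)\le k\beta_r/\ell$. The gap of $c$ runs through $0,\beta_r,2\beta_r,\dots$, so this happens at most $k/\ell+1$ times. Different chosen projects have different $\ell$. The total is therefore at most
\[\sum_{\ell=1}^k\Bigl(\frac k\ell+1\Bigr)\le k(\ln k+2)\le k(h-1).\]

\smallskip
\emph{Step 4: remove the pool.} Every gap in $G_r$ is now $(k+1)\beta_r$, which exceeds the budget of the pool. No project in $G_r$ is funded, so the members of $X_{r-1}$ exit one at a time by (M2). The round satisfies (i) and (ii).

\smallskip
After the $k$ rounds, all children of $t$ are ready, and $G_r$ has positive gaps and no present pool. The remaining leavers of $t$ exit by (M2). Then the remaining members of $X_r$ exit by (M1), and the remaining joiners of $t$ enter by (M3). We have reached $P^t$, and camp $r$ wins.
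\end{proof}

\paragraph{The contradiction.}
Let $P_0$ consist of $p$, the set $X_R$, and the batch members that make the root ready. Since $R$ is odd, all batches of level $0$ are spent. So the whole pool of $G_{R+2}$ is present.

No project in $C_0$ can be funded at $P_0$. For $z_0$ and $\pi$, this is because $b(P_0)<2W\le kB/2$ by \eqref{eq:total}. The blocks $G_0,G_2,\dots,G_{R-1}$ have positive gaps and no present pools. On the other hand, $p$ covers the deficit of $z_1$. By MAX, camp $1$ wins at $P_0$.

A project $e\in G_{R+2}$ has gap $B+1$ while $q_e$ is absent, and gap $1$ once she is present. By Claim~\ref{cl:fill} with $L=B$, as long as some $q_e$ is absent, the project $e$ of some absent $q_e$ is funded. Her utility is $k^3$, and camp $0$ can give her at most $k^2$, so she may enter. In this way all agents $q_e$ enter.

The resulting set is prepared for the root. By Claim~\ref{cl:engine}, camp $1$ still wins after we remove $X_R$ and make the root done. Agent $p$ now has utility $1$. The agents $q_e$ cover the deficit of $z_0$, so camp $0$ would give her $k>\alpha$. Hence she may exit.

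At this point all sets $X_r$ are absent and all batches of level $0$ are fresh. Every block in $C_1$ thus has positive gaps and no present pool. By \eqref{eq:total}, the present agents who approve $z_1$ hold less than its deficit $W$. So no project in $C_1$ can be funded, although camp $1$ wins. This contradiction completes the proof. \qed

\bigskip
\noindent\textbf{Proof of Proposition~\ref{prop:main}}

\medskip\noindent
Let $m$ be large. Let $k$ be the largest even integer not exceeding $m/\ln m$, and let $R$ be the largest odd integer satisfying \eqref{eq:size}. Then $R=(1+o(1))\ln k/\ln\ln k$, so $R\ge3$ and $2k(R+1)+3\le m$. We reach exactly $m$ projects by adding projects that nobody approves, which belong to no IMP set.

By the choice of $R$, we have $k<800h^2(2h)^{R-1}$. Therefore
\[\rho<(2h)^5\,(800h^2)^{5/(R-1)}=O(\log^5m).\]
Proposition~\ref{prop:explicit} gives a ratio of at least $k/(2\rho)=\Omega(m/\log^6m)$, using $m^{O(\log m)}$ agents.

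For the bound in $n$, fix $R=11$. Then \eqref{eq:size} holds for all large even $k$, and Proposition~\ref{prop:explicit} gives a ratio of at least $\sqrt{k}/2$ with $O(k^{13})$ agents. \qed

\end{document}
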